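# A Deterministic Sample Sequence Makes RRT\* Asymptotically Optimal, with Polynomial Convergence of Path Length in Lipschitz Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

The RRT\* algorithm was designed to converge to an optimal path while examining $O(\log n)$ neighbors per sample. Its original optimality proof has a gap, and the published repair examines polynomially many neighbors. This paper shows that the original goal is attained by changing only the samples. In each dimension $d\ge2$ there is a single deterministic sequence, with dispersion $O(n^{-1/d})$, on which the unmodified algorithm is asymptotically optimal for every problem and additive cost that admit a robustly optimal solution. This holds for the original radius, for the $k$-nearest rule, and for a smaller radius that needs only $O(n)$ collision tests in total.

When the cost is length and the free space and goal are Lipschitz domains, the error decays polynomially. Up to logarithmic factors, it is at most $n^{-1/d}$ if some optimal path is polygonal, and at most $n^{-2/(3d)}$ if some optimal path has finite total curvature. No sequence improves the first exponent, and no quasi-uniform sequence improves the second. With independent uniform samples, in contrast, the error exceeds a negative power of $\log n$ with high probability, even in an obstacle-free example.

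## 1 Introduction

A sampling-based motion planner draws points from the configuration space, joins nearby points by collision-free segments, and searches the resulting graph. It is *asymptotically optimal* if the cost of its best path converges to the optimum as the number $n$ of samples grows. The central question is how little work per sample allows such convergence, and how fast the convergence can then be.

### 1.1 Optimal Motion Planning with Trees

Karaman and Frazzoli (2011) introduced the PRM\*, RRG, and RRT\* algorithms, which attempt connections within a radius of order $(\log n/n)^{1/d}$. Among these, RRT\* stores only a tree and changes edges only near the newest sample.

Solovey et al. (2020) found a gap in the optimality proof for RRT\*. The argument needs samples that line the optimal path *and arrive in the order in which the path visits them*. They obtained such samples by enlarging the radius to order $(\log n/n)^{1/(d+1)}$, which raises the number of neighbors to about $n^{1/(d+1)}$. Other methods keep the radius but change the algorithm, by propagating improvements through a roadmap (Arslan and Tsiotras, 2013).

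### 1.2 Deterministic Sampling and Convergence Rates

Karaman and Frazzoli also asked what happens when the samples form a deterministic sequence of low dispersion, a setting studied for feasibility by LaValle et al. (2004). Janson et al. (2018) treated batch planners. They proved asymptotic optimality for dispersion $D_n=O(n^{-1/d})$ and radius $r_n=\omega(n^{-1/d})$, with relative error at most $2D_n/(r_n-2D_n)$ in the absence of obstacles. At the standard radius this bound is of order $(\log n)^{-1/d}$. Their results do not cover RRT\*.

Tsao et al. (2020) gave finite-sample guarantees for roadmaps, and Solovey and Kleinbort (2020) obtained constant-factor approximations from roadmaps of bounded mean degree. The rate $O(n^{-1/d+\rho})$ of Janson et al. (2015) concerns the probability of missing a fixed tolerance, and does not bound the error itself.

### 1.3 Statement of Contributions

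This paper constructs, for each $d\ge2$, one sequence $\mathcal S_d$ that does not depend on the obstacles, the initial state, the goal, or the cost. On this sequence RRT\* is asymptotically optimal with its original radius, and even with a bounded average number of neighbors. For path length and the radius-based rules, it also satisfies a finite-sample guarantee that is uniform over all environments (Theorem 9). Table 1 summarizes the rates.

**Table 1.** Error of RRT\* after $n$ samples, when the cost is length. Logarithmic factors are omitted from the upper bounds, and factors $n^{-o(1)}$ from the lower bounds.

| Class of problems | Error on $\mathcal S_d$ | Worst-case lower bound |
|---|---|---|
| Robustly optimal solution | $o(1)$ | |
| Lipschitz | $n^{-(d-1)/(d(2d-1))}$ | |
| Lipschitz, optimal path of finite total curvature | $n^{-2/(3d)}$ | $n^{-2/(3d)}$, for every quasi-uniform sequence |
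| Lipschitz, polygonal optimal path | $n^{-1/d}$ | $n^{-1/d}$, for every sequence |

In an obstacle-free example, independent samples need at least $\exp(\varepsilon^{-1/11})$ iterations to reach error $\varepsilon$ with high probability (Theorem 5). On $\mathcal S_d$, the same algorithm needs $\varepsilon^{-d}$ iterations, up to logarithms.

The sequence walks in small steps along the edges of an acyclic network, in topological order, so that RRT\* performs dynamic programming on that network. The work lies in finding a network that follows arbitrary paths accurately, is short enough to be walked, and is spread evenly enough to keep neighborhoods small.

Several ingredients come from earlier work:

- Time-ordered chains are used by Solovey et al. (2020), and directional orderings by the fast sweeping method (Zhao, 2005).
- Tiles whose width scales as the square root of their length occur in curvelets (Candès and Donoho, 2004). Graphs of tiles indexed by position and slope appear in Arias-Castro et al. (2006).
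- Multiscale families of segments were used for planning by Lu et al. (2012). Short networks with logarithmic excess route length were studied by Aldous and Kendall (2008).

### 1.4 Paper Organization

Section 2 formulates the problem. Section 3 recalls RRT\* and defines the sequence. Section 4 states the results and gives the short proofs, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Preliminary Material

Throughout, $d\ge2$ and $m=d-1$. The closed ball of radius $\rho$ about $x$ is $B(x,\rho)$. The Euclidean norm of $x$ is $|x|$, and the length of a path $\sigma$ is $|\sigma|$. For vectors $p\neq0$ and $p'$, squaring both sides shows that

$$|p+p'|\le |p|+\frac{p\cdot p'}{|p|}+\frac{|p'|^2}{2|p|}. \tag{1}$$

### 2.1 Problem Formulation

The free space $\mathcal X_{\rm free}\subseteq[0,1]^d$ is the closure of an open set, and the goal region $\mathcal X_{\rm goal}\subset\mathcal X_{\rm free}$ is open. The initial state $x_{\rm init}$ lies in the interior of $\mathcal X_{\rm free}$ and outside the closure of the goal. A *feasible path* is a rectifiable path in $\mathcal X_{\rm free}$ from $x_{\rm init}$ to the closure of the goal. A set has *clearance* $\delta$ if the $\delta$-ball about each of its points lies in $\mathcal X_{\rm free}$.

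An *additive cost* $c$ is a nonnegative function of paths that is additive under concatenation and invariant under continuous nondecreasing reparametrization. The optimal cost is $c^*$. Paths are compared in the norm $\|\sigma\|_{\rm BV}=\int_0^1|\sigma(\tau)|\,d\tau+\mathrm{TV}(\sigma)$. An optimal path $\sigma^*$ is *robustly optimal* if:

- it is a BV limit of feasible paths with positive clearance; and
- $c(\sigma_j)\to c^*$ whenever collision-free paths $\sigma_j$ converge to $\sigma^*$ in BV.

These are the two consequences of robustness used by Karaman and Frazzoli (2011).

A problem is *Lipschitz* if the cost is length, the interior $\Omega$ of $\mathcal X_{\rm free}$ and the goal are Lipschitz domains, and the closure of the goal lies in $\Omega$. Here a Lipschitz domain is one that locally lies on one side of the graph of a Lipschitz function.

**Lemma 1 (Inward field).** *For a Lipschitz problem there is a bounded Lipschitz vector field $W$, with $W(x_{\rm init})=0$, such that the following holds for all sufficiently small $a>0$. The ball $B(x+aW(x),a)$ lies in $\mathcal X_{\rm free}$ for every $x\in\mathcal X_{\rm free}$, and lies in the goal for every $x$ in the closure of the goal.*

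*Proof.* For one bounded Lipschitz domain this is standard: the inward directions of its charts are combined by a partition of unity (see Ern and Guermond, 2016). The two boundaries are disjoint and avoid $x_{\rm init}$, so the two fields can be cut off away from their boundaries and added. ∎

A path has *finite total curvature* if its unit tangent has bounded variation. Shortest paths in domains with smooth boundary have this property (Alexander et al., 1987). If $\mathcal X_{\rm free}$ is a finite union of convex polytopes, some shortest path is polygonal, because the portion between the first and last visits to a polytope can be replaced by a segment.

### 2.2 Sample Sequences

The *dispersion* of a finite set is the largest distance from a point of $[0,1]^d$ to that set.

**Definition 2 (Quasi-uniform sequence).** A sequence in $[0,1]^d$ is *quasi-uniform* if its first $n$ terms have dispersion $n^{-1/d+o(1)}$, and no ball of radius $n^{-1/d}$ contains more than $n^{o(1)}$ of them.

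Independent uniform samples are almost surely quasi-uniform. Successively refined grids are quasi-uniform as well.

## 3 Algorithms

### 3.1 The Existing Algorithm

RRT\* maintains a tree with vertex set $V$, rooted at $x_{\rm init}$. Vertices are labeled by the iteration that creates them, and ties are broken arbitrarily. The cost of the current tree path to $x$ is $\mathtt{Cost}(x)$. Given a sequence $z_1,z_2,\dots$ and a steering parameter $\eta>0$, iteration $b$ proceeds as follows.

1. If $z_b\notin\mathcal X_{\rm free}$, end the iteration. Otherwise find the vertex $x_{\rm nearest}$ nearest to $z_b$, and the point $x_{\rm new}$ of $B(x_{\rm nearest},\eta)$ nearest to $z_b$.
2. If the segment $[x_{\rm nearest},x_{\rm new}]$ is not collision-free, end the iteration. Otherwise compute a set $X_{\rm near}\subseteq V$ and add $x_{\rm new}$ to $V$.
3. Among the vertices of $X_{\rm near}\cup\{x_{\rm nearest}\}$ with a collision-free segment to $x_{\rm new}$, choose the parent that minimizes $\mathtt{Cost}(x_{\rm new})$.
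4. Make $x_{\rm new}$ the parent of each vertex of $X_{\rm near}$ whose cost is thereby reduced, provided the segment is collision-free.

Three rules for $X_{\rm near}$ are considered:

- **(N1)** the vertices within $\min\{\gamma(\log|V|/|V|)^{1/d},\eta\}$ of $x_{\rm new}$, for any $\gamma>0$;
- **(N2)** the $\lceil\kappa\log|V|\rceil$ vertices nearest to $x_{\rm new}$, for any $\kappa>0$;
- **(N3)** the vertices within $\min\{\gamma|V|^{-1/d},\eta\}$ of $x_{\rm new}$, for any $\gamma\ge\gamma_d$, with $\gamma_d$ fixed in (3) below.

The first two are the rules of Karaman and Frazzoli. Unless stated otherwise, results hold for all three.

Let $Y_n$ be the least cost of a vertex in the closure of the goal after $n$ iterations, with $Y_n=\infty$ if there is none. Samples that fall in obstacles are counted in $n$. The cost of a vertex never increases, so neither does $Y_n$. A sample is *inserted* if it is itself added to $V$.

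**Lemma 3.** *(a) The number of vertices other than inserted samples is bounded in terms of $d$ and $\eta$.*

*(b) Suppose that $B(x,3\rho)\subseteq\mathcal X_{\rm free}$, that $2\rho\le\eta$, and that $B(x,\rho)$ contains a vertex. Then every later sample in $B(x,\rho)$ is inserted.*

*Proof.* If $x_{\rm new}\ne z_b$, the open $\eta$-ball about $x_{\rm new}$ lies in the open ball of radius $|z_b-x_{\rm nearest}|$ about $z_b$, which contains no vertex. Such vertices are therefore $\eta$-separated, proving (a). In (b), the nearest vertex is within $2\rho$ of the sample, and so lies in $B(x,3\rho)$. ∎

### 3.2 The Proposed Sequence

Constants in this subsection depend only on $d$.

**Sweeps.** Fix a *resolution* $H\in(0,1]$ and a direction $e\in\{\pm e_1,\dots,\pm e_d\}$. Write points as $(t,y)$, where $t$ is the coordinate along $e$ and $y\in\mathbb R^m$ collects the others. For integers $i\ge0$, put

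$$s_i=2^iH,\qquad w_i=2^{i/2}H,\qquad \theta_i=2^{-i/2}.$$

Thus $w_i=\theta_is_i$ and $w_i^2/s_i=w_i\theta_i=H$. For $s_i\le1$, a *tile of level $i$* is a triple $(I,y,v)$ with

$$I=[as_i,(a+1)s_i]\subseteq[-2,2]\ \ (a\in\mathbb Z),\qquad y\in w_i\mathbb Z^m\cap[-2,2]^m,\qquad v\in\theta_i\mathbb Z^m\cap[-3,3]^m.$$

It represents a path that passes over $I$ at position about $y$ with slope about $v$. Its *center* is $(t_I,y)$, where $t_I$ is the midpoint of $I$. Its *node* is the center plus $w_iU$, where $U\in[-\frac14,\frac14]^d$ is the *offset* of the tile.

A *link* runs from the node of a tile $(I,y,v)$ of level $i$ to the node of a tile $(I',y',v')$ of level $i'$ whenever $I'$ begins where $I$ ends, $|i-i'|\le1$, and

$$|v'-v|_\infty\le10\,\theta_i,\qquad |y'-y-(t_{I'}-t_I)v|_\infty\le10\,w_i. \tag{2}$$

These nodes and links form a *sweep*. A *round* consists of $2d$ sweeps of the same resolution, one for each direction.

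**Stages.** For $q\ge1$, let $h=2^{-q}$. For each integer $j\ge0$ such that

$$H=q^2\,2^{j/m}\,h\le1,$$

take rounds numbered $0,1,\dots,2^j$ at resolution $H$. They form *series $j$*. Every tile of every round has its own offset. A *bridge* runs from each level-0 node of a round to each level-0 node of the next round, provided the two centers are within $\ell^\infty$ distance $10H$.

Links increase $t_I$ within a sweep, and bridges increase the round number, so the network is acyclic. Cut each link or bridge of length $\ell$ into $\lceil\ell/h\rceil$ equal parts. *Stage $q$* lists the following points, omitting those outside $[0,1]^d$:

1. the grid $h(\mathbb Z+\frac12)^d$, in lexicographic order;
2. the endpoints and subdivision points of all links and bridges, in a topological order of the subdivided network.

The sequence is the concatenation of stages $1,2,\dots$.

**Lemma 4 (Size and spread).** *Stage $q$ has between $2^{qd}$ and $C2^{qd}$ terms. The offsets can be chosen so that, in addition, the first $n$ terms have the following properties:*

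*(a) for every $\lambda\ge1$, at most $C\lambda^dn$ pairs of them are within distance $\lambda n^{-1/d}$;*

*(b) the largest number of them in a ball of radius $n^{-1/d}$ is $o(\log n)$.*

The proof is in Appendix A. Fix such offsets and call the sequence $\mathcal S_d$. Let $q(n)$ be the last stage completed within $n$ terms. By Lemma 4, there is a constant $\gamma_d$ such that $h=2^{-q(n)}$ satisfies

$$n^{-1/d}\le h,\qquad \sqrt d\,h\le\gamma_d\,n^{-1/d}. \tag{3}$$

In particular, $\mathcal S_d$ has dispersion $O(n^{-1/d})$ and is quasi-uniform.

## 4 Analysis

### 4.1 Independent Samples

A crude bound suffices to show that independent samples cannot give a polynomial rate.

**Theorem 5 (Slow convergence with independent samples).** *Let $\mathcal X_{\rm free}=[0,1]^d$, let the goal be a ball, let the cost be length, and let $\eta\ge\sqrt d$. With independent uniform samples,*

$$\mathbb P\big(Y_n-c^*\le(\log n)^{-11}\big)\to0.$$

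The proof is in Appendix B.

### 4.2 Asymptotic Optimality

In this subsection and the next, RRT\* is run on $\mathcal S_d$.

Let $q=q(n)$ and $h=2^{-q}$. A *chain* consists of $x_0=x_{\rm init}$ followed by terms $x_1,\dots,x_J$ of stage $q$, in their listed order, such that

$$|x_j-x_{j-1}|\le\sqrt d\,h,\qquad B(x_j,\sqrt d\,h)\subseteq\mathcal X_{\rm free}\qquad(1\le j\le J).$$

A chain is identified with the polygonal path through its points. The next lemma adapts Claim 1 of Solovey et al. (2020).

**Lemma 6.** *There is $n_0$ such that, for $n\ge n_0$, every chain $\pi$ ending in the goal satisfies $Y_n\le c(\pi)$. Under (N1) and (N3), $n_0$ depends only on $d$, $\gamma$, and $\eta$. Under (N2), it may also depend on the problem.*

*Proof.* Take $n_0$ so large that $\sqrt d\,h\le\eta$. Suppose that $x_{j-1}$ is a vertex when $x_j$ arrives. Both $x_{j-1}$ and the nearest vertex lie in the free ball $B(x_j,\sqrt d\,h)$. Hence $x_j$ is inserted, and $[x_{j-1},x_j]$ is collision-free.

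The vertex $x_{j-1}$ is a candidate parent. This is clear if $|V|=1$. Otherwise, under (N1) or (N3), the radius is at least $\sqrt d\,h$ for large $n$, by (3) and $|V|\le n$.

Under (N2), apply Lemma 3(b) at $x_{\rm init}$ to the grid of stage $q-1$. It shows that $|V|$ is at least a constant times $2^{qd}$ throughout stage $q$, so the number of neighbors is at least a constant times $q$. By Lemmas 3(a) and 4(b), the ball $B(x_j,\sqrt d\,h)$ contains only $o(q)$ vertices. All of them are therefore neighbors.

Thus $\mathtt{Cost}(x_j)\le\mathtt{Cost}(x_{j-1})+c([x_{j-1},x_j])$ at insertion. Costs never increase, so induction proves the claim. ∎

An *arc* is a polygonal path which, for one of the $2d$ sweep directions, is the graph of a function $y=f(t)$ with $|f'|_\infty\le2$, traversed with $t$ increasing. Every segment is an arc. The following estimate, proved in Appendix C, is the source of all the upper bounds.

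**Theorem 7 (Tracking).** *There is a constant $C_d$ with the following property. Let $\Gamma$ be a polygonal path from $x_{\rm init}$ that has $N$ sides and is a concatenation of $K\le N$ arcs. Let $n\ge n_0$ and*

$$\Delta\ge C_d\,K^{1/m}\,n^{-1/d}\log^2n.$$

*Suppose that each side of $\Gamma$ has clearance $\sqrt{S\Delta}+\Delta$, where $S$ is the length of that side, and that the $\Delta$-ball about the endpoint of $\Gamma$ lies in the goal. Then there is a chain $\pi$ ending in the goal with*

$$|\pi|\le|\Gamma|+N\Delta\log n.$$

*Suitably parametrized, $\pi$ is uniformly within $O(\sqrt\Delta)$ of $\Gamma$.*

**Theorem 8 (Asymptotic optimality).** *For every problem and additive cost with a robustly optimal solution, $Y_n\to c^*$.*

*Proof.* Let $\sigma^*$ be robustly optimal. Take feasible paths of positive clearance converging to it, extend each by a tiny segment into the open goal, and inscribe fine polygons. This gives polygons $\Gamma_j$ of positive clearance that end in the goal, converge uniformly to $\sigma^*$, and satisfy $|\Gamma_j|\to|\sigma^*|$.

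For each fixed $j$, Theorem 7 applies to $\Gamma_j$ for all large $n$, with $\Delta\log n\to0$. Let $j$ grow sufficiently slowly with $n$. The resulting chains $\pi_n$ converge uniformly to $\sigma^*$, and their lengths converge to $|\sigma^*|$.

It remains to obtain convergence in BV. Lower semicontinuity of length on $[0,\tau]$ and on $[\tau,1]$ shows that the arc-length functions converge. Hence the constant-speed parametrizations converge uniformly. Their derivatives converge weakly in $L^2$, and the $L^2$ norms, which equal the lengths, converge too. The derivatives therefore converge strongly. Composing with the normalized arc-length function of $\sigma^*$ gives reparametrizations of $\pi_n$ that converge to $\sigma^*$ in BV.

By robustness, $c(\pi_n)\to c^*$. Lemma 6 gives $c^*\le Y_n\le c(\pi_n)$. ∎

### 4.3 Rate of Convergence

The first bound requires no regularity of the obstacles.

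**Theorem 9 (Finite-sample guarantee).** *Let the cost be length. Suppose that a path from $x_{\rm init}$ has length $L$ and clearance $\delta$, and that the $\delta$-ball about its endpoint lies in the goal. For $0<\varepsilon\le1$, one has $Y_n\le(1+\varepsilon)L$ whenever $n\ge n_0$ and*

$$\frac{n}{\log^{3d}n}\ \ge\ C\,(\varepsilon\delta)^{-d}\,(L/\delta)^{d/(d-1)}.$$

*Here $C$ depends only on $d$. Under (N1) and (N3), $n_0$ does not depend on the problem.*

*Proof.* Starting at $x_{\rm init}$, repeatedly move to the first later point of the path at distance $\delta/2$, for as long as there is one. The resulting polygon has length at most $L$, has $N\le2L/\delta$ sides, and has clearance $3\delta/4$. The $\delta/2$-ball about its endpoint lies in the goal.

Apply Theorem 7 with $K=N$ and $\Delta=\varepsilon\delta/(4\log n)$. The hypothesis on $n$ gives the required lower bound on $\Delta$. Since $\Delta\le\delta/4$, the clearance condition holds. The excess length is at most $N\Delta\log n\le\varepsilon L$, and Lemma 6 completes the proof. ∎

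**Theorem 10 (Rates).** *For a Lipschitz problem, the following bounds hold, with constants depending on the problem.*

*(a) In all cases, $Y_n-c^*=O\big(n^{-(d-1)/(d(2d-1))}\log^{3/2}n\big)$.*

*(b) If some optimal path has finite total curvature, then $Y_n-c^*=O\big(n^{-2/(3d)}\log^{7/3}n\big)$.*

*(c) If some optimal path is polygonal, then $Y_n-c^*=O\big(n^{-1/d}\log^5n\big)$.*

The proof is in Appendix D.

### 4.4 Lower Bounds

The exponents in parts (b) and (c) are matched by the following theorem, proved in Appendix E.

**Theorem 11 (Optimality of the exponents).** *(a) For every sample sequence, there is an obstacle-free Lipschitz problem with a straight optimal path for which $Y_n-c^*\ge n^{-1/d-o(1)}$.*

*(b) For every quasi-uniform sequence, there is a Lipschitz problem whose optimal path consists of two segments and a circular arc, and for which $Y_n-c^*\ge n^{-2/(3d)-o(1)}$.*

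### 4.5 Computational Complexity

**Theorem 12 (Collision tests).** *Fix a problem. In its first $n$ iterations on $\mathcal S_d$, RRT\* performs $O(n\log n)$ collision tests under (N1) and (N2), and $O(n)$ under (N3).*

*Proof.* An iteration performs $O(1+|X_{\rm near}|)$ tests, which settles (N2). As in Lemma 6, $|V|$ is at least a constant times the iteration number. During iterations $n/2<b\le n$, the radius is therefore at most $\lambda n^{-1/d}$, with $\lambda^d=O(\log n)$ under (N1) and $\lambda=O(1)$ under (N3).

By Lemma 4(a), pairs of inserted samples account for $O(\lambda^dn)$ tests. By Lemma 3(a), the other vertices account for $O(n)$. Summing over dyadic ranges of iterations proves the claim. ∎

## 5 Conclusion

A single deterministic sequence gives RRT\* asymptotic optimality at its original neighborhood size, and at a smaller one. For path length in Lipschitz problems it also gives polynomial convergence, which independent samples do not. The proofs of the upper bounds use only the choice of parent in step 3, so they remain valid if rewiring is omitted.

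Some limitations should be noted. The constants in the construction are large and grow at least exponentially with $d$, and no claim is made about performance at practical sample sizes. The offsets in Lemma 4 are obtained by a probabilistic argument, although the bounds on $Y_n$ under (N1) and (N3) hold for every choice of offsets. The exponent in Theorem 10(a) is not shown to be sharp, and Theorem 11(b) does not cover strongly clustered sequences.

## Appendix

## A Proof of Lemma 4 (Size and spread)

All constants in this section depend only on $d$, unless indicated otherwise.

### A.1 Number of terms

By (2) and the definition of bridges, each node meets $O(1)$ edges. A sweep has $O(s_i^{-1}w_i^{-m}\theta_i^{-m})=O(H^{-m}/s_i)$ tiles of level $i$. An edge leaving such a tile has length $O(s_i)$, and $s_i\ge h$. Each level of each sweep therefore contributes $O(H^{-m}/h)$ points.

There are at most $q+1$ levels and at most $mq+1$ series, and series $j$ has $O(2^j)$ sweeps. Summing over all series, sweeps, and levels of stage $q$ gives

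$$\sum H^{-m}\le C\sum_{j\le mq}2^j\,q\cdot q^{-2m}2^{-j}h^{-m}\le C'h^{-m}. \tag{4}$$

The network thus contributes $O(h^{-d})$ terms. The grid contributes exactly $h^{-d}$.

### A.2 The probability that an edge meets a ball

Choose the offsets independently and uniformly. Consider a stage with mesh $h$, and a ball $B$ of radius $\rho\le\sqrt d\,h$. Let $2B$ be the concentric ball of twice the radius. Take an edge $[p,p']$ leaving a tile of level $i$, and put $p_\lambda=(1-\lambda)p+\lambda p'$ for $\lambda\in[0,1]$.

The point $p_\lambda$ has density $O(w_i^{-d})$. It lies within $O(w_i)$ of the corresponding point between the two centers. Hence $p_\lambda\in2B$ is possible only for a set of $\lambda$ of measure $O(w_i/s_i)$. For a link, this is because the centers are at least $s_i/2$ apart. For a bridge, it is because $w_0=s_0$.

If the edge meets $B$, then $p_\lambda\in2B$ for a set of $\lambda$ of measure at least $\rho/(Cs_i)$. By Fubini's theorem,

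$$\mathbb P([p,p']\text{ meets }B)\le C\,\frac{s_i}{\rho}\cdot\frac{w_i}{s_i}\Big(\frac{\rho}{w_i}\Big)^d=C\Big(\frac{\rho}{w_i}\Big)^m.$$

In one sweep, only $O(\theta_i^{-m})$ tiles of level $i$ have an outgoing edge that can reach $B$. Indeed, there are $O(1)$ possible intervals, and $O(1)$ possible positions for each slope. Each level of each sweep thus contributes $O((\rho/H)^m)$ to the expected number of edges meeting $B$. By (4), the whole stage contributes $O((\rho/h)^m)$.

### A.3 Choice of the offsets

Partition the cube into cells $Q$ of side $2^{-q}$. Let $Z_q(Q)$ count the terms of stage $q$ in $Q$, and let $\bar Z_q(Q)$ count those of stages $1,\dots,q$.

The grids contribute $O(1)$ to $\bar Z_q(Q)$, since their points are distinct elements of $2^{-q-1}\mathbb Z^d$. Each edge contributes $O(1)$ terms. By Section A.2 and a geometric sum over stages, the expected number of edges meeting $Q$ is $O(1)$.

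Since degrees are bounded, the edges split into $O(1)$ classes, each consisting of edges without common nodes. Edges in one class are independent. Hölder's inequality gives, for every $u>0$,

$$\mathbb E\,e^{u\bar Z_q(Q)}\le C(u), \tag{5}$$

uniformly in $q$ and $Q$. In particular, for a suitable $C$, the event $\sum_QZ_q(Q)^2\le C2^{qd}$ has probability at least $1/2$.

Now draw the offsets of each stage conditionally on its event, independently across stages. This multiplies the probability of any event involving stages $1,\dots,q$ by at most $2^q$. By (5), for every $\varepsilon>0$,

$$\mathbb P\big(\max_Q\bar Z_q(Q)>\varepsilon q\big)\le2^{q(d+1)}C(u)e^{-u\varepsilon q}.$$

For large $u$ this is summable in $q$. The Borel–Cantelli lemma gives $\max_Q\bar Z_q(Q)=o(q)$ almost surely. Fix such a realization. Taking $q=q(n)+1$ proves (b).

Refining a partition cannot increase the sum of squared counts. The triangle inequality over stages therefore gives $\sum_Q\bar Z_q(Q)^2=O(2^{qd})$. Each cell is within $\lambda n^{-1/d}$ of $O(\lambda^d)$ cells. The inequality $2ab\le a^2+b^2$ now proves (a). ∎

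## B Proof of Theorem 5 (Independent samples)

Put $\varepsilon=(\log n)^{-11}$, and let $u$ be the unit vector from $x_{\rm init}$ toward the center of the goal. Every point $x$ of the closed goal satisfies $(x-x_{\rm init})\cdot u\ge c^*$. A feasible tree path of length at most $c^*+\varepsilon$ therefore satisfies

$$\sum_e|e|(1-\cos\alpha_e)\le\varepsilon,$$

where $\alpha_e$ is the angle between the edge $e$ and $u$. Such a path stays within $O(\sqrt\varepsilon)$ of the line through $x_{\rm init}$ in direction $u$. Call an edge *aligned* if $1-\cos\alpha_e\le2\varepsilon/c^*$. The aligned edges of the path have total length at least $c^*/2$.

All samples are inserted, and with probability tending to one the following two statements hold:

- None of the first $\log n$ samples lies in the tube around the line. This follows from a union bound.
- For every $b>\log n$, all edges created at iteration $b$ have length at most $C(\log b/b)^{1/d}$. This follows from a binomial tail bound for the number of earlier samples in a ball of that radius about $z_b$.

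On this event the edge at the root has length $o(1)$. Edges shorter than $n^{-2}$ have total length $o(1)$. The remaining aligned edges fall into $O(\log n)$ dyadic length classes $(\ell/2,\ell]$.

Take alternate edges from the class of largest total length. This gives $s=\lceil 1/(C\ell\log n)\rceil$ aligned edges with distinct endpoints, all among the first $T=C\ell^{-d}\log n$ samples. The polygon from $x_{\rm init}$ through their starting points has length $O(1)$.

The possible $s$-tuples of starting points occupy volume at most $C^s/(ds)!\le(C'/s^d)^s$. Given its starting point, the other end of an edge lies in a set of volume $O(\ell^d\varepsilon^{m/2})$. The expected number of such configurations is thus at most

$$\big(CT^2\ell^d\varepsilon^{m/2}s^{-d}\big)^s\le\big(C'\varepsilon^{m/2}\log^{d+2}n\big)^s.$$

Since $11m/2>d+3$, the sum over the length classes tends to zero. ∎

## C Proof of Theorem 7 (Tracking)

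### C.1 Outline of the proof

Each arc of $\Gamma$ is followed within one sweep, using short tiles near its corners and long tiles away from them. Each tile adds $O(H)$ to the length. Successive arcs use successive rounds, and the grid connects $x_{\rm init}$ to round 0. All constants depend only on $d$.

### C.2 Following one arc

**Lemma 13.** *Consider an arc in $[0,1]^d$ with $N$ sides, and a sweep in its direction with resolution $H$. There is a directed path of links with the following properties.*

*(a) Its first and last tiles have level 0, and their centers are within $\ell^\infty$ distance $2H$ of the ends of the arc.*

*(b) It follows the arc in order, at distance $O(\sqrt{SH}+H)$ along a side of length $S$.*

*(c) Its length exceeds that of the arc by at most $O(NH\log(2/H))$.*

*Proof.* Write the arc as $y=f(t)$ for $t\in[t_-,t_+]$, and extend $f$ by constants outside this range. The *breakpoints* are the $t$-coordinates of the corners and of the two ends.

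*Choice of intervals.* Call an interval $[as_i,(a+1)s_i]$ *admissible* if $i=0$, or if its concentric triple contains no breakpoint. Take the maximal admissible intervals that meet $[t_-,t_+]$. They cover this range and have disjoint interiors. The first and last have level 0. For those of positive level, the triple lies over a single side, so in particular $s_i\le1$.

Adjacent intervals differ in level by at most one. Indeed, if $I$ is admissible of level $i\ge2$, an adjoining interval of level $i-1$ has its triple inside that of $I$, and is admissible.

The dyadic parent of a chosen interval has a breakpoint in its triple. Hence there are $O(N)$ chosen intervals of each level, and $O(N\log(2/H))$ in total.

*Choice of tiles.* For a chosen interval $I$ of level $i$, round $f(t_I)$ to the nearest $y\in w_i\mathbb Z^m$. Round the right derivative $f'(t_I)$ to the nearest $v\in\theta_i\mathbb Z^m$. This defines a tile, and (a) follows from $|f'|_\infty\le2$.

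Let $I,I'$ be consecutive intervals. If both have level 0, the two left sides in (2) are at most $5$ and $6H$. Otherwise the triple of the larger interval contains both, so $f$ is affine on $I\cup I'$. In that case

$$|v'-v|_\infty\le\frac{\theta_i+\theta_{i'}}2\le2\theta_i,\qquad |y'-y-(t_{I'}-t_I)v|_\infty\le\frac{w_i+w_{i'}}2+\frac{3s_i}2\cdot\frac{\theta_i}2\le2w_i.$$

In both cases the two tiles are linked.

*Distance.* Write the node over $I$ as $P_I+\xi_I$, where $P_I=(t_I,f(t_I))$ and $|\xi_I|=O(w_i)$. A link between two level-0 tiles stays within $O(H)$ of the arc. Any other link lies over a single side. If $i$ is the larger of its two levels, that side has length $S\ge s_i$. The link then stays within $O(w_i)=O(\sqrt{SH})$ of the side. This proves (b).

*Length.* A link between two level-0 tiles has length $O(H)$. The other links form maximal runs. Each run lies over one side, with unit direction $u$, and begins and ends at level-0 tiles. By (1), a link in a run has length at most

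$$|P_{I'}-P_I|+u\cdot(\xi_{I'}-\xi_I)+O(w_i^2/s_i).$$

The last term is $O(H)$. The middle terms telescope to $O(H)$ over each run. The first terms sum to at most the length of the arc. Together with the count of intervals, this proves (c). ∎

### C.3 Construction of the chain

Let $q=q(n)$, $j=\lceil\log_2K\rceil$, and $H=q^22^{j/m}h$. By (3), $H=O(K^{1/m}n^{-1/d}\log^2n)$. Choosing $C_d$ large makes $H/\Delta$ smaller than any prescribed constant depending on $d$. The clearance hypothesis forces $\Delta\le1$. Hence $H$ is small, and stage $q$ contains series $j$.

In round 0, choose a level-0 tile with center in $x_{\rm init}+[2H,3H]^d$. Each coordinate of its node exceeds that of $x_{\rm init}$. Step from $x_{\rm init}$ to the grid point of its cell. Then move by steps $+he_1,\dots,+he_d$ to the grid point of the cell containing the node, and step to the node. These steps respect the listed order. They have total length $O(H)$ and stay within $O(H)$ of $x_{\rm init}$.

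For $k=1,\dots,K$, apply Lemma 13 to the $k$-th arc in the appropriate sweep of round $k$. By Lemma 13(a), its first center is within $\ell^\infty$ distance $10H$ of the last center used in round $k-1$. A bridge of length $O(H)$ therefore joins the two nodes.

The nodes and subdivision points of this directed path appear in stage $q$ in path order, and every step has length at most $\sqrt d\,h$. By Lemma 13(b) and the smallness of $H/\Delta$, each of these points has clearance $\sqrt d\,h$. In particular, none was omitted from the stage. The last point lies in the goal, so the points form a chain of the required kind.

Its excess length is $O(NH\log(2/H))$. Since $H\ge n^{-1/d}$, this is at most $N\Delta\log n$ for large $C_d$. Uniform closeness follows from Lemma 13(b). ∎

## D Proof of Theorem 10 (Rates)

In each case an optimal path $\sigma^*$ is pushed into the interior by the field $W$ of Lemma 1. Constants may depend on the problem, and $n$ is large.

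### D.1 General optimal paths

The image of $\sigma^*$ under $x\mapsto x+\delta W(x)$ starts at $x_{\rm init}$, has clearance $\delta$, and has length at most $c^*+O(\delta)$. The $\delta$-ball about its endpoint lies in the goal. Theorem 9 applies with

$$\varepsilon=\delta=C\,(n^{-1/d}\log^3n)^{m/(2m+1)},$$

which proves (a).

### D.2 Finite total curvature

The unit tangent has bounded variation. Hence $\sigma^*$ splits into a fixed number $K$ of portions, on each of which the tangent stays in the cone $\{|y|_\infty\le\frac32t\}$ of one sweep direction. Put

$$\Delta=C_dK^{1/m}n^{-1/d}\log^2n,\qquad M=\lceil\Delta^{-1/3}\rceil,\qquad a=8\Delta^{2/3}.$$

Subdivide the portions into $O(M)$ pieces, each with length at most $1/M$ and with tangent variation at most $1/M$ in its interior. Each piece is within $M^{-2}$ of its chord. Move each subdivision point $x$ to $x+aW(x)$, and let $\Gamma$ be the polygon through the moved points.

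Each chord vector changes by a relative amount $O(a)$. Therefore $\Gamma$ consists of $K$ arcs, has length at most $c^*+O(a)$, and has sides of length $S\le2/M$.

Every point of $\Gamma$ is within $M^{-2}+O(a/M)\le a/2$ of $x+aW(x)$ for some $x$ on $\sigma^*$. The clearance is thus at least $4\Delta^{2/3}\ge\sqrt{S\Delta}+\Delta$. The $a$-ball about the endpoint lies in the goal. Theorem 7 and Lemma 6 give

$$Y_n-c^*=O(a+M\Delta\log n)=O(\Delta^{2/3}\log n),$$

which proves (b).

### D.3 Polygonal optimal paths

Put $\Delta=An^{-1/d}\log^3n$, with $A\ge1$ to be chosen. For $x$ on a side of $\sigma^*$, let $s(x)$ be $\Delta$ plus the distance to the nearer end of that side. Set

$$a(x)=8\sqrt{s(x)\Delta},\qquad \xi(x)=a(x)W(x).$$

For a small constant $\beta$, subdivide each side into pieces over which the integral of $1/s$ lies in $[\beta/2,\beta]$. There are $N=O(\log n)$ pieces, with a constant independent of $A$.

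On one piece, $s$ and $a$ vary by a factor of at most $e^\beta$. The piece has length between $\beta s/4$ and $2\beta s$, and $\xi$ varies on it by $O(\beta a)$. Choose $\beta\le1/4$ so that this variation is at most $a/16$.

Move each subdivision point by $\xi$ to obtain a polygon $\Gamma$. Each new side has clearance at least $a/2=4\sqrt{s\Delta}$, and length $S\le2\beta s+a/16\le s$. The clearance condition of Theorem 7 therefore holds. The $8\Delta$-ball about the endpoint lies in the goal.

Apply (1) to each piece. Along a side of $\sigma^*$, the linear terms telescope to $O(\Delta)$. Each quadratic term is $O(a^2/s)=O(\Delta)$. Hence $|\Gamma|\le c^*+O(N\Delta)$.

For large $A$, Theorem 7 applies with $K=N$. With Lemma 6 it gives $Y_n-c^*=O(N\Delta\log n)$, which proves (c). ∎

## E Proof of Theorem 11 (Optimality of the exponents)

In both parts the problem is chosen at random, and the bound is shown to hold almost surely. Since $Y_n$ is nonincreasing, it suffices to consider $n$ along powers of two.

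### E.1 A straight optimal path

Let $\mathcal X_{\rm free}=[0,1]^d$ and $x_{\rm init}=(\frac18,\dots,\frac18)$. Let the goal be $z+(0,\frac18)^d$, with $z$ uniform in $[\frac12,\frac34]^d$. The vertex set does not depend on $z$.

All coordinates of the unit vector $u$ from $x_{\rm init}$ to $z$ are at least $1/(2\sqrt d)$. Every $x$ in the closed goal therefore satisfies

$$|x-x_{\rm init}|\ge|z-x_{\rm init}|+u\cdot(x-z)\ge c^*+\frac{|x-z|}{2\sqrt d}.$$

Thus $Y_n-c^*\le\varepsilon$ requires $z$ to lie within $2\sqrt d\,\varepsilon$ of one of at most $n+1$ fixed points. This has probability $O(n\varepsilon^d)$. Taking $\varepsilon=n^{-1/d-\tau}$ and applying the Borel–Cantelli lemma for each rational $\tau>0$ proves (a).

### E.2 A path around a pulley

Use polar coordinates $(\varrho,\phi)$ for the first two coordinates, and write $\zeta\in\mathbb R^{d-2}$ for the rest. With $R=1/20$, let the free space be

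$$F=\{R+|\zeta|\le\varrho\le2R,\ \ -\pi/4\le\phi\le5\pi/4\}.$$

This is a diffeomorphic image of a convex body, so its interior is a Lipschitz domain. Place $x_{\rm init}$ at $(\varrho,\phi,\zeta)=(\sqrt2R,0,0)$. Let the goal be the open ball of radius $R/10$ about $(\sqrt2R,\pi,0)$. Apply a uniform random rotation to the whole problem, followed by a translation uniform in $[\frac14,\frac34]^d$.

A feasible path first reaches $\phi=\pi/4$ and later reaches $\phi=3\pi/4$. The distance from $x_{\rm init}$ to the first section is $R$, and the distance from the second section to the goal is $9R/10$. Between the sections, parametrize the path by arc length. Then $R\dot\phi=(R/\varrho)\cos\alpha\le1$, where $\alpha$ is the angle between the path and the direction of increasing $\phi$. This portion therefore has length at least $\pi R/2$.

All three bounds are attained by two tangent segments and an arc of the circle $\{\varrho=R,\ \zeta=0\}$. That path is optimal. For any path of length at most $c^*+\varepsilon$, the middle portion satisfies

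$$\int\Big(1-\frac R\varrho\cos\alpha\Big)\,ds\le\varepsilon.$$

By Markov's inequality, the integrand is at most $2\varepsilon/R$ on a set of length at least $R$. On this set,

$$|\zeta|\le\varrho-R\le C\varepsilon,\qquad \alpha\le C\sqrt\varepsilon. \tag{6}$$

Call a point of a segment *useful* if (6) holds there for one of the two orientations of the segment. The useful part of any one segment has length $O(\sqrt\varepsilon)$, because the circle has positive curvature.

A fixed point of a fixed segment is useful with probability $O(\varepsilon^{3m/2})$. Indeed, in the coordinates of the problem its direction is uniform, and given the rotation its position has bounded density. The position must lie in a tube of volume $O(\varepsilon^m)$. For each such position, the direction must lie in two caps of measure $O(\varepsilon^{m/2})$.

### E.3 The edges are short

Fix the placement of the problem. Let $\ell_b$ be the largest distance from a point of $F$ to the vertex set after $b$ iterations. It is claimed that

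$$\ell_b\le b^{-1/d+o(1)}. \tag{7}$$

Every tail of a quasi-uniform sequence is dense. Applying Lemma 3(b) along chains of overlapping balls in the interior of $F$ shows that $\ell_b\to0$.

Let $g=\varrho-|\zeta|-R$. On a sufficiently short segment between points of $F$, the only constraint that can fail is $g\ge0$. The function $-|\zeta|$ is concave, and $\varrho$ has bounded second derivatives near $F$. For $x,z\in F$ close together and $\lambda\in[0,1]$, it follows that

$$g((1-\lambda)x+\lambda z)\ge\lambda\big(g(z)-C|z-x|^2\big).$$

Moreover, $g(z)$ is at least the clearance of $z$. Hence, for large $b$, every later sample with clearance $C\ell_b^2$ is inserted.

Fix $\nu\in(0,\frac12)$. A ball of radius $b^{-1/d}$ inside the cube contains $b^{o(1)}$ of the first $b$ terms, and at least $b^{\nu-o(1)}$ of the first $b'=\lceil b^{1+\nu}\rceil$ terms. It therefore contains a term with index in $(b,b']$. By Lemma 1, every point of $F$ is within $O(a)$ of a ball of radius $a$ inside $F$. Taking $a=2\max\{C\ell_b^2,b^{-1/d}\}$ gives

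$$\ell_{b'}\le C'\max\{\ell_b^2,\ b^{-1/d}\}.$$

Iterate $b\mapsto b'$ from a large starting value. While the first term dominates, $\log(1/(C'\ell_b))$ at least doubles, whereas $\log b$ grows by a factor close to $1+\nu$. The second term therefore eventually dominates, and then continues to do so. Since $\ell_b$ is nonincreasing and $\nu$ is arbitrary, (7) follows.

By (7), $|V|\ge b^{1-o(1)}$. Also, the $k$ nearest vertices to any point of $F$ lie within $O(k\ell_b)$ of it when $k=O(\log b)$. Under each of (N1)–(N3), all edges created at iteration $b$ thus have length at most $b^{-1/d+o(1)}$.

### E.4 Comparison with a fixed network

Fix $\tau>0$, and choose $\tau'>0$ with $(d+1)\tau'<\tau$. Let $G_n$ consist of all segments $[z_a,z_b]$ with $a<b\le n$ and $|z_a-z_b|\le b^{-1/d+\tau'}$. This network does not depend on the problem. By quasi-uniformity, its total length is at most

$$\sum_{b\le n}b^{d\tau'+o(1)}\,b^{-1/d+\tau'}=n^{m/d+(d+1)\tau'+o(1)}.$$

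Put $\varepsilon=n^{-2/(3d)-\tau}$. By Section E.2, the expected useful length of $G_n$ is at most

$$n^{m/d+(d+1)\tau'+o(1)}\,\varepsilon^{3m/2}\le n^{-\tau/2+o(1)}.$$

By Markov's inequality and the Borel–Cantelli lemma, almost surely the useful length of $G_n$ is below $R/2$ for all large powers of two.

By Section E.3 and Lemma 3(a), each placement has a fixed finite set of vertices that meets every tree edge outside $G_n$. A tree path uses at most two edges at each of these vertices. Those edges contribute useful length $O(\sqrt\varepsilon)=o(1)$.

For all large powers of two, every tree path therefore has useful length less than $R$. By Section E.2, $Y_n-c^*>\varepsilon$. Letting $\tau$ range over the positive rationals proves (b). ∎
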